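\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\x}{{\bf x}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{Delay-independent stabilization of unstable linear plants by reset control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work shows that reset control achieves an infinite delay margin. For every known, stabilizable and detectable linear plant, we construct one finite-dimensional reset controller that exponentially stabilizes the loop for all values of the constant input delays. No bound on the delays is used in the design. The controller has a linear and time-invariant base system, and it zeroes part of its state, with time regularization, as soon as the state lies in a closed quadratic cone. The decay rate is independent of the delays. The overshoot and the gains from disturbances and sensor noise are finite, and depend on their size. For an exponentially unstable plant, no finite-dimensional linear periodic controller has this property. We apply the result to small nonlinear perturbations and slowly varying delays. A noise-free version is also obtained with a zero-crossing law, for single-input single-output plants with no pole or zero at the origin.
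\end{abstract}

\end{frontmatter}

\section{Introduction}

Reset control goes back to the integrator of Clegg \cite{clegg} and to the designs of Horowitz and Rosenbaum \cite{HorRos}. Its purpose is to meet specifications that linear feedback cannot meet, and a first rigorous instance was given in \cite{beker}. Time-delays impose some of the hardest limitations on linear feedback (\cite{astrom}), and this has motivated a sustained study of time-delay reset systems (\cite{BanBarBook}).

Most of that study concerns stability analysis. Delay-independent and delay-dependent conditions were obtained in \cite{BanBar} and \cite{BarBan}, and the effect of a delay on frequency-domain tests is examined in \cite{hosseini}. Ba\~nos and Dav\'o \cite{BanDav} gave a Lyapunov-Krasovskii theorem for nonlinear and time-varying base systems, and derived from it a delay-independent condition in the form of matrix inequalities. That condition requires the base system to be stable for every delay. It therefore tells when resetting preserves delay-independent stability, and leaves open whether resetting can create it.

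This work addresses the latter question for unstable plants, where the linear limitation is well understood. Middleton and Miller \cite{MidMil} proved that the delay margin achievable by linear and time-invariant (LTI) control is bounded whenever the plant has a nonzero pole in the closed right half-plane. For a real pole $p>0$ it is at most $2/p$. Multivariable results are given in \cite{qi}. Periodic controllers can exceed any prescribed margin (\cite{MilDav,GauMil}), but they are designed from an upper bound on the delay. Such a bound is also used by delay-adaptive predictors \cite{bresch}, and by the recent fixed-time designs for nilpotent plants in \cite{zhang}. The nonlinear controllers of \cite{shakouri} apply to compact sets of discrete-time plants. Without a bound, regulation has been achieved when all the poles are stable or at the origin \cite{wei}. Adaptive searches through families of compensators cover large classes of infinite-dimensional plants \cite{logemann}, but their conclusion is convergence, without a transient bound proportional to the initial condition. We know of no earlier finite-dimensional controller, of any type, that makes an exponentially unstable plant exponentially stable for every delay.

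The main result of this work is that a reset controller does so for every stabilizable and detectable plant, even if each input has its own unknown delay. The closed loop satisfies the same convolution estimate as an exponentially stable LTI system. The controller has an LTI base system, resets to zero, and uses a time-regularized quadratic resetting law of the kind studied in \cite{nesic}.

The construction treats the delayed plant as a channel through which the controller sends messages to itself. Three ideas are borrowed. Probing the plant to obtain a delay-dependent control by linear operations goes back to Miller and Davison \cite{MilDav}. Aperiodic labels, which let a sender recognize its own acknowledgments over a channel of unknown capacity, are due to Afek and Brown \cite{afek}. The passage from convergence to uniform estimates by closedness and homogeneity is standard for hybrid systems \cite{goebel}. What has to be added is an exact transmission through the plant for all real delays, an exact prediction with a fixed number of states, and a realization by a single reset map that works from every initial state.

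The problem is stated in Section \ref{sec:pre}, and the main result is proved in Section \ref{sec:main}. Section \ref{sec:app} contains three application cases: a comparison with linear controllers, nonlinear and time-varying plants, and the zero-crossing resetting law. Section \ref{sec:con} discusses the scope of the results.\\

{\em Notation:} $\|\cdot\|$ is the euclidean norm, $[x]_i$ is the $i$th entry of $x$, and $\mathrm{sp}(A)$ is the spectrum of $A$. ${\cal PC}$ denotes the bounded piecewise continuous functions on $[-\bar h,0]$, with the supremum norm, and $\x_t(s)=\x(t+s)$ for $s\in[-\bar h,0]$. $\mathbb{Z}_3$ is the group of integers modulo 3.

\section{Preliminaries}
\label{sec:pre}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+\sum_{l=1}^m B_l\,u_l(t-h_l)+w_1(t),\qquad y(t)=Cx(t)+w_2(t),
\end{equation}
where $x(t)\in\R^n$, $B_l$ is the $l$th column of a matrix $B$, and $w=(w_1,w_2)$ is locally integrable. The matrices $A,B,C$ are known, and the delays $h_l\geq0$ are unknown. A {\em reset controller} is a finite-dimensional system
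\begin{equation}\label{eq:ctrl}
\left\{\begin{array}{ll}
\dot z(t)=Fz(t)+Gy(t), & t\notin\{t_1,t_2,\dots\},\\
z(t^+)=A_Rz(t), & t\in\{t_1,t_2,\dots\},\\
u(t)=Hz(t),
\end{array}\right.
\end{equation}
with $A_R=\mathrm{diag}(I,0)$. Its reset instants are defined by a constant $\Delta>0$ and a symmetric matrix $M$ through
\begin{equation}\label{eq:law}
t_{j+1}=\min\{t\geq t_j+\Delta:\ z(t)\in{\cal M}\},\qquad {\cal M}=\{z:\ z^\top Mz\leq0\}.
\end{equation}
The number $t_0\in[-\Delta,0]$ represents the initial value of the regularization timer. As in \cite{BanDav}, resetting has priority over flowing on the whole reset set, including its boundary. The {\em base system} is obtained by omitting the resets.

Let $\x=(x,z)$ and $\bar h\geq\max_lh_l$. Reset instants are at least $\Delta$ apart, so every initial condition $\x_0=\phi\in{\cal PC}$ determines a unique solution for $t\geq0$, which is left-continuous. We say that the controller has an {\em infinite delay margin with rate} $\alpha>0$ if for every $\bar h\geq0$ there is $K=K(\bar h)$ such that
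\begin{equation}\label{eq:est}
\|\x_t\|\leq K\,E(t),\qquad E(t)=e^{-\alpha t}\|\phi\|+\int_0^te^{-\alpha(t-s)}\|w(s)\|\,ds,
\end{equation}
for all $t\geq0$, all delays $h_l\in[0,\bar h]$, and all $\phi$, $t_0$ and $w$. The controller does not depend on $\bar h$, and its initial state is arbitrary. For every choice of delays, (\ref{eq:est}) gives global exponential stability and a finite $L^p$ gain from $w$ to $\x$ for all $1\leq p\leq\infty$.\\

An {\em exponential polynomial} is a finite sum $\sum_\lambda q_\lambda(s)e^{\lambda s}$ with nonzero polynomials $q_\lambda$, and the numbers $\lambda$ are its {\em exponents}. Only real-valued sums, scalar or matrix, are used. Let ${\cal R}_l$ be the controllable subspace of $(A,B_l)$, and let $P_l(\lambda)=C(\lambda I-A)^{-1}B_l$. Three elementary facts will be needed.\\

{\bf (F1)} Let $f$ be a scalar exponential polynomial with no exponent in $\mathrm{sp}(A)$. Then $\dot x=Ax+B_lf$ has exactly one solution $x_f$ whose exponents are among those of $f$, and $x_f$ takes values in ${\cal R}_l$. The map $T_lf=Cx_f$ is linear and commutes with translations. It multiplies the leading coefficient at the exponent $\lambda$ by $P_l(\lambda)$, so it is injective on functions whose exponents are not zeros of $P_l$.\\

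{\bf (F2)} Let $\gamma\in\R$. Any two points of ${\cal R}_l$ can be joined in unit time by a trajectory of $\dot x=Ax+B_lu_l$ whose state and input are $e^{\gamma s}$ times polynomials of degree less than $2n$, depending linearly on the two points. This follows from Hermite interpolation in the controller canonical form of $(A-\gamma I,B_l)$ on ${\cal R}_l$.\\

{\bf (F3)} Let $V$ be a finite-dimensional, translation-invariant space of vector exponential polynomials. There is an integer $D$ with the following property. If a function on an interval of length at most one consists of at most $m+1$ pieces from $V$, and its moments of orders $0,\dots,D$ vanish, then it vanishes almost everywhere.

Indeed, the entries of the elements of $V$ solve one linear differential equation with constant coefficients. Such an equation is disconjugate on all sufficiently short intervals, so a nonzero entry has at most some number $d_0$ of zeros in any unit interval. Each entry of the given function thus changes sign fewer than $D=(m+1)(d_0+1)$ times. Its product with a suitable nonzero polynomial of degree at most $D$ is nonnegative and has zero integral, which proves the claim.

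\section{Main Result}
\label{sec:main}

In this section, a controller with an infinite delay margin is constructed in two stages. We first design a clocked controller, which works in rounds. In each round it repeats a label until that label comes back through the plant. The rounds eventually last as long as the largest delay, up to a bounded error, and they are used to compute an exact prediction. We then realize the clocked controller in the form (\ref{eq:ctrl})--(\ref{eq:law}), by storing its logic in the lengths of the reset intervals.\\

{\bf Proposition 3.1}: Let $\alpha>0$, and assume that every uncontrollable or unobservable eigenvalue of $(A,B,C)$ has real part less than $-\alpha$. Then there is a reset controller (\ref{eq:ctrl})--(\ref{eq:law}) that has an infinite delay margin with rate $\alpha$. In particular, an infinite delay margin with some rate is achievable if and only if $(A,B)$ is stabilizable and $(C,A)$ is detectable.\\

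{\bf Proof}: ({\em Reduction}) Necessity is clear from the case of zero delays. For sufficiency, use the Kalman decomposition. The uncontrollable part acts on the minimal part and on $y$ as an additional disturbance, and the remaining unobservable part is driven by the other signals. Both parts decay at some rate $\alpha'>\alpha$, and the convolution of $e^{-\alpha t}$ with $e^{-\alpha't}$ is $O(e^{-\alpha t})$. Hence it suffices to prove (\ref{eq:est}) for the minimal part. If that part is absent, take $u=0$ and $\dot z=-\alpha z$. Otherwise, set to zero the inputs that do not act on it.

We may thus assume that $(A,B,C)$ is minimal and that every $B_l\neq0$. Then no $P_l$ vanishes identically, and $\sum_l{\cal R}_l=\R^n$. Fix linear maps $\Pi_l:\R^n\to{\cal R}_l$ with $\sum_l\Pi_l=I$, and let $\Pi'_l$ be the orthogonal projection onto ${\cal R}_l$.\\

({\em Sending messages}) Choose real numbers $\gamma$, $\gamma_{lc}$ and $\mu_{li}$, for $1\leq l\leq m$, $c\in\mathbb{Z}_3$ and $1\leq i\leq n$, such that all the sets
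\[
\mathrm{sp}(A),\quad\{\gamma\},\quad\{\gamma_{lc}\},\quad\mu_{li}-\mathrm{sp}(A),\quad\{-\mu_{li}\}
\]
are pairwise disjoint, and those with index $l$ contain no zero of $P_l$. A generic choice works. Let ${\cal E}_{li}$ be the span of the entries of $e^{(\mu_{li}I-A)s}$, and define the translation-invariant spaces
\[
{\cal P}_l=\bigoplus_{i=1}^n\left({\cal E}_{li}\oplus\R e^{-\mu_{li}s}\right),\qquad
{\cal F}_l={\cal P}_l\oplus\bigoplus_{c\in\mathbb{Z}_3}\R e^{\gamma_{lc}s}.
\]
The functions $e^{\gamma_{lc}s}$ are the {\em carriers}. For $f\in{\cal F}_l$, let $\lambda_{li}(f)$ be the value at $s=0$ of its component in ${\cal E}_{li}$, and let $\lambda'_{li}(f)$ be its coefficient of $e^{-\mu_{li}s}$.

Given $f\in{\cal F}_l$ and $v\in{\cal R}_l$, add to the input-state pair $(f,x_f)$ the trajectory of (F2) from $-x_f(0)$ to $v-x_f(1)$. The result is an input $U_l(f,v)(s)$ and a state $X_l(f,v)(s)$, both linear in $(f,v)$, with
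\[
X_l(f,v)(0)=0,\qquad X_l(f,v)(1)=v.
\]
At each integer time $k$, the clocked controller selects a {\em message} $f_k^l$ and a {\em correction} $v_k^l$, and applies
\begin{equation}\label{eq:hold}
u_l(k+s)=U_l(f_k^l,v_k^l)(s),\qquad0<s\leq1.
\end{equation}
Call the points of $\bigcup_l(h_l+\mathbb{Z})$ {\em breakpoints}, and put
\[
\tilde x(t)=x(t)-\sum_lX_l(f^l_{\iota_l},v^l_{\iota_l})(t-h_l-\iota_l),\qquad\iota_l=\lfloor t-h_l\rfloor.
\]
If $w=0$, then $\dot{\tilde x}=A\tilde x$ between breakpoints, and each correction $v_k^l$ is added to $\tilde x$ at time $k+1+h_l$. The messages have no effect on $\tilde x$.\\

({\em Receiving messages}) Let $V$ be the space of functions
\begin{equation}\label{eq:V}
Ce^{As}\hat x+\sum_l(T_l\hat f^l)(s)+e^{\gamma s}q(s),\qquad\hat x\in\R^n,\quad\hat f^l\in{\cal F}_l,\quad\deg q<2n.
\end{equation}
This representation is unique, by observability, (F1) and the choice of exponents. Take $D$ from (F3). At time $k$, divide $(k-4,k-3)$ into $m+1$ equal windows. Let $\eta_k$ collect the moments of $y$ of orders up to $D$ on these windows, in the variable $s=t-k$. On each window, the moment vectors of the elements of $V$ form a subspace. Select a window whose measured moment vector is closest to its subspace, and project that vector onto the subspace. By (F3), the projection comes from a unique $\hat y\in V$. Its components in (\ref{eq:V}) define $\hat x_k$ and $\hat f_k^l$.

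We claim that, if $w=0$, there is $t_k^\star\in(k-4,k-3)$ such that
\begin{equation}\label{eq:dec}
\begin{array}{l}
\hat x_k=e^{A(k-t_k^\star)}\tilde x(t_k^\star),\\[1mm]
\hat f_k^l(s)=f^l_{\iota_l(k)}\big(s+k-\iota_l(k)-h_l\big),\qquad\iota_l(k)=\lfloor t_k^\star-h_l\rfloor.
\end{array}
\end{equation}
Between breakpoints, $y$ agrees with an element of $V$. There are at most $m$ breakpoints in $(k-4,k-3)$, so some window has none in its interior, and the smallest distance is zero. On the selected window, $y-\hat y$ therefore has vanishing moments, and it is zero by (F3). Take for $t_k^\star$ an interior point of that window which is not a breakpoint. Near $t_k^\star$, the analytic piece of $y$ coincides with $\hat y$. Uniqueness in (\ref{eq:V}) gives (\ref{eq:dec}). Note that $\iota_l(k)$ is nondecreasing in $k$, tends to infinity, and is less than $k$.\\

({\em The clocked controller}) Fix $0<\rho<e^{-\alpha}$. The vector state $\xi_k$ consists of an amplitude $a_k\in\R$ and, for each $l$, the registers $p_k^l\in\R^n$, $\pi_k^l\in{\cal P}_l$, $v_k^l\in{\cal R}_l$ and $f_k^l\in{\cal F}_l$, in fixed bases. There are also an angle $\varphi_k$ and a finite {\em mode}. The mode contains a label $c_k\in\mathbb{Z}_3$, a stage in $\{1,\dots,5\}$, and the lengths modulo 3 of the current round and of the two previous rounds.

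At time $k$, let $\hat c_k^l$ be a label whose carrier has a coefficient of largest modulus in $\hat f_k^l$. If $\hat c_k^l\neq c_{k-1}$ for some $l$, the current round continues. The label, stage and angle are kept, and
\begin{equation}\label{eq:wait}
p_k^l=e^{4A}p_{k-1}^l,\qquad\pi_k^l(s)=\pi_{k-1}^l(s+1),\qquad v_k^l=0.
\end{equation}
Otherwise a new round starts at $k$. The stage advances cyclically, and
\begin{equation}\label{eq:label}
c_k=c_{k-1}+\varepsilon,\qquad\varphi_k=\varphi_{k-1}+1,
\end{equation}
where $\varepsilon\in\{1,-1\}$ satisfies $\varepsilon\sin\varphi_{k-1}\geq0$. The registers $p_k^l,\pi_k^l,v_k^l$ are set to zero, except for the following assignment, which depends on the stage being entered:
\begin{equation}\label{eq:stages}
\begin{array}{ll}
\text{stage 1:}&p_k^l=\Pi_l\hat x_k,\\[1mm]
\text{stage 2:}&\pi_k^l(s)=\sum_ie^{\mu_{li}s}\,[e^{-As}e^{4A}p_{k-1}^l]_i,\\[1mm]
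\text{stage 3:}&\pi_k^l(s)=\sum_i\lambda_{li}(\hat f_k^l)\,e^{-\mu_{li}s},\\[1mm]
\text{stage 4:}&v_k^l=-\Pi'_l\,e^{A(1+2\delta_2+\delta_3)}\big(e^{\mu_{li}(\delta_3-\delta_2)}\lambda'_{li}(\hat f_k^l)\big)_{i=1}^n.
\end{array}
\end{equation}
Here $\delta_2,\delta_3\in\{-1,0,1\}$ are the residues modulo 3 of $\tau_2-\tau_1$ and $\tau_3-\tau_1$, where $\tau_1,\tau_2,\tau_3$ are the lengths of the three rounds just completed. Stage 5 has no assignment. Finally, whether or not a round starts, $a_k$ is an entry of largest modulus of
\begin{equation}\label{eq:amp}
\big(\rho a_{k-1},\ \hat x_k,\ (p_{k-1}^l,\pi_{k-1}^l,v_{k-1}^l)_{l=1}^m\big),
\end{equation}
and $f_k^l(s)=a_ke^{\gamma_{lc_k}s}+\pi_k^l(s)$.

Thus $\xi_k$ is obtained from $(\xi_{k-1},\eta_k)$ by one of finitely many linear maps. With a fixed rule for ties, this map and the next mode are determined by the current mode, by whether $\sin\varphi_{k-1}>0$, and by which of finitely many quadratic forms in $(\xi_{k-1},\eta_k)$ are positive. A {\em relaxed solution} is one in which ties may be resolved arbitrarily at every step.\\

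({\em Recognition of the labels}) Consider any relaxed solution with $w=0$. If $a_k=0$ for all $k\geq1$, then (\ref{eq:amp}) and (\ref{eq:dec}) show that $\xi_k$ and $x$ are eventually zero. Otherwise $a_k\neq0$ for all large $k$, since $|a_k|\geq\rho|a_{k-1}|$. Each message then contains exactly one carrier, and (\ref{eq:dec}) gives
\begin{equation}\label{eq:colour}
\hat c_k^l=c_{\iota_l(k)}\qquad\text{for all large }k.
\end{equation}
No round can last forever, because its label would eventually be received from every input. Let round $j$ start at time $\kappa_j$ and have label $c^{(j)}$.

Fix $l$, and let $r(j)$ be the round that contains the time $\iota_l(\kappa_{j+1})$. For large $j$ we have $r(j)\leq j$ and, by (\ref{eq:colour}), $c^{(r(j))}=c^{(j)}$. The sequence $r(j)$ is nondecreasing and consecutive labels differ, so $r(j+1)>r(j)$. Hence $j-r(j)$ is nonincreasing, and it is eventually equal to a constant $d\geq0$. If $d>0$, the labels are eventually $d$-periodic, and so are the signs $\varepsilon$ in (\ref{eq:label}). This is impossible, because the multiples of $d$ are dense modulo $2\pi$. Therefore $d=0$: every sufficiently late round is ended by its own messages.

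Let $h^\star=\max_lh_l$. For a late round it follows that $t^\star_{\kappa_{j+1}}\geq\kappa_j+h^\star$. Conversely, if the round has not ended before a time $k\geq\kappa_j+h^\star+4$, then every $\iota_l(k)\geq\kappa_j$, and it ends at $k$. Consequently
\begin{equation}\label{eq:len}
h^\star+3<\kappa_{j+1}-\kappa_j<h^\star+5,
\end{equation}
and the lengths of any two late rounds differ by at most one.\\

({\em Exact prediction}) Take a late cycle whose stages start at $k_1,\dots,k_5$. By (\ref{eq:len}), $\delta_2=\tau_2-\tau_1$ and $\delta_3=\tau_3-\tau_1$. The preceding stage 5 issued no correction and was ended by its own messages. Hence all earlier corrections reached $\tilde x$ before $t^\star_{k_1}$, and
\begin{equation}\label{eq:free}
\tilde x(t)=e^{A(t-k_1)}\hat x_{k_1}
\end{equation}
from $t^\star_{k_1}$ until the corrections of the present cycle arrive. By (\ref{eq:wait}), $e^{4A}p^l_{k_2-1}=e^{4A\tau_1}\Pi_l\hat x_{k_1}$. By (\ref{eq:dec}) and (\ref{eq:wait}), the components of $\hat f^l_{k_3}$ and $\hat f^l_{k_4}$ in ${\cal P}_l$ are $\pi^l_{k_2}(s+\tau_2-h_l)$ and $\pi^l_{k_3}(s+\tau_3-h_l)$. Thus
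\begin{align*}
\lambda_{li}(\hat f^l_{k_3})&=e^{\mu_{li}(\tau_2-h_l)}\,[e^{A(4\tau_1-\tau_2+h_l)}\Pi_l\hat x_{k_1}]_i,\\
\lambda'_{li}(\hat f^l_{k_4})&=e^{\mu_{li}(\tau_2-\tau_3)}\,[e^{A(4\tau_1-\tau_2+h_l)}\Pi_l\hat x_{k_1}]_i.
\end{align*}
Substitute this in (\ref{eq:stages}). Since ${\cal R}_l$ is $A$-invariant and $k_4-k_1=\tau_1+\tau_2+\tau_3$, we obtain
\begin{equation}\label{eq:kick}
v^l_{k_4}=-e^{A(k_4+1+h_l-k_1)}\Pi_l\hat x_{k_1}.
\end{equation}
This correction arrives at time $k_4+1+h_l$, and afterwards contributes $-e^{A(t-k_1)}\Pi_l\hat x_{k_1}$ to $\tilde x(t)$. The sum over $l$ cancels (\ref{eq:free}).

In all later cycles $\hat x$, $p^l$, $\pi^l$ and $v^l$ are zero, and $a_k=\rho a_{k-1}$. We have proved that every relaxed solution with $w=0$ satisfies $\xi_k=O(\rho^k)$ and $x(t)=O(\rho^t)$.\\

({\em Uniform estimate}) Fix $\bar h$, and let $K_1,K_2,\ldots\geq1$ denote constants that depend only on $\bar h$ and the design. Put
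\[
Z_k=\big(x(k-3),\xi_k,\xi_{k-1},\dots,\xi_{k-\lceil\bar h\rceil-4}\big).
\]
The vectors $x(k-2)$ and $\eta_{k+1}$ are linear functions of $Z_k$, plus terms bounded by a constant times $\int_{k-3}^{k-2}\|w\|$. The coefficients are continuous in the delays, because translation is continuous in $L^1$. With $Y_k=e^{\alpha k}\|Z_k\|$ and $W_k=e^{\alpha k}\int_{k-3}^{k-2}\|w\|$, we get
\begin{equation}\label{eq:step}
Y_{k+1}\leq K_1(Y_k+W_k).
\end{equation}
We claim that there is an integer $N$ such that, for all delays in $[0,\bar h]$ and all solutions,
\begin{equation}\label{eq:return}
Y_k>0,\quad\max_{k\leq i<k+N}W_i\leq Y_k/N\quad\Longrightarrow\quad\min_{k<i\leq k+N}Y_i<Y_k.
\end{equation}
Otherwise, take a counterexample for each $N$. By time invariance and homogeneity, assume $k=0$ and $Y_0=1$. Pass to a diagonal subsequence along which the delays, $Z_0$ and the initial angle modulo $2\pi$ converge, and the mode and the choices at each fixed step are eventually constant. Every choice satisfies non-strict inequalities between continuous functions. The limit is therefore a relaxed solution with $w=0$ and $Y_i\geq1$ for all $i$. This contradicts $Z_i=O(\rho^i)$.

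Now let $R=Y_0+N\sup_iW_i$, and suppose that $Y_k\leq2K_1R$. The same bound holds again within $N$ steps: use (\ref{eq:step}) if $Y_k\leq R$, and (\ref{eq:return}) otherwise. By (\ref{eq:step}), $Y_k\leq(2K_1)^{N+1}R$ for all $k$. By causality, only the $W_i$ with $i<k$ are needed in this bound. Hence
\begin{equation}\label{eq:disc}
\|Z_k\|\leq K_2\Big(e^{-\alpha k}\|Z_0\|+\int_{-3}^{k-3}e^{-\alpha(k-s)}\|w(s)\|\,ds\Big).
\end{equation}
It remains to realize the clocked controller as a reset controller.\\

({\em A reset system with two interval lengths}) Let $\Delta>0$, matrices $S_0,S_1,J$, a symmetric matrix $Q$ and a matrix exponential polynomial $\Gamma(s)$ be given. We construct a reset controller for which $t_1\leq3\Delta$ always, and for which vectors $\omega_j$ and bits $b_j$ satisfy, for $j\geq1$,
\begin{equation}\label{eq:two}
\begin{array}{ll}
b_j=1\iff\omega_j^\top Q\omega_j>0,\qquad&t_{j+1}=t_j+(1+b_j)\Delta,\\[1mm]
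\omega_{j+1}=S_{b_j}\omega_j+J\zeta_j,&u(t_j+s)=\Gamma(s)\omega_j.
\end{array}
\end{equation}
Here $0<s\leq t_{j+1}-t_j$, and $\zeta_j$ collects the moments $\int_{t_j}^{t_{j+1}}(t_{j+1}-t)^iy(t)\,dt$ for $0\leq i\leq D$.

Take $z=(z_0,z_1,z_2)$, where $z_1$ and $z_2$ are reset, and put $\omega=z_0-z_1$. Let $z_2$ be the state of an LTI system with inputs $\omega$ and $y$, and let
\[
\dot z_0=\dot z_1=\Lambda\dot z_2
\]
for a matrix $\Lambda$. Then $\omega$ has a constant value $\omega_j$ on $(t_j,t_{j+1}]$. For $j\geq1$ we have $z_1=\Lambda z_2$ on that interval, so $\omega_{j+1}=\omega_j+\Lambda z_2(t_{j+1})$.

Every exponential polynomial that vanishes at zero is the step response of a strictly proper LTI system, and the moments of $y$ are produced by a chain of integrators. We can therefore choose the system for $z_2$ so that $\Gamma(s)\omega_j$ is a linear function of $z(t_j+s)$, and
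\[
\Lambda z_2(t_{j+1})=\Sigma(t_{j+1}-t_j)\,\omega_j+J\zeta_j.
\]
Here $\Sigma$ is the matrix polynomial of degree at most two with $\Sigma(0)=0$, $\Sigma(\Delta)=S_0-I$ and $\Sigma(2\Delta)=S_1-I$. Include in $z_2$ the oscillator
\[
\dot\chi_1=\nu(\omega-\chi_2),\qquad\dot\chi_2=\nu\chi_1,\qquad\nu=\pi/(2\Delta),
\]
and define $M$ by $z^\top Mz=\omega^\top Q\chi_1$. Along any flow this form is a sinusoid of half-period $2\Delta$, possibly zero, and thus $t_1\leq3\Delta$. After a reset it equals $\omega_j^\top Q\omega_j\sin\nu s$. The law (\ref{eq:law}) then resets at $s=\Delta$ if $\omega_j^\top Q\omega_j\leq0$, and at $s=2\Delta$ otherwise. This proves (\ref{eq:two}).\\

({\em Memory of past intervals}) Fix $L$, and let $\sigma_j=b_{j-L}\cdots b_{j-1}$. We next allow the data to depend on this word. Given $S_\sigma,J_\sigma,Q_\sigma,\Gamma_\sigma$ for all binary words $\sigma$ of length $L$, we realize, for $j>L$,
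\begin{equation}\label{eq:mem}
\begin{array}{l}
b_j=1\iff\theta_j^\top Q_{\sigma_j}\theta_j>0,\qquad u(t_j+s)=\Gamma_{\sigma_j}(s)\theta_j,\\[1mm]
\theta_{j+1}=S_{\sigma_{j+1}}\theta_j+J_{\sigma_{j+1}}\zeta_{j-L}.
\end{array}
\end{equation}
Let $\omega$ consist of a register $\zeta^\sigma$ for each word of length less than $L$, and a register $\theta^\sigma$ for each word of length $L$. At a step with bit $b$, the register of the empty word receives the new moments, and all registers whose word ends in $1-b$ become zero. The others are updated by
\[
\zeta^{\sigma b}\leftarrow\zeta^\sigma,\qquad
\theta^{\sigma b}\leftarrow S_{\sigma b}(\theta^{0\sigma}+\theta^{1\sigma})+J_{\sigma b}\zeta^\sigma.
\]
This has the form (\ref{eq:two}), with the quadratic form $\sum_\sigma(\theta^\sigma)^\top Q_\sigma\theta^\sigma$ and the output $\sum_\sigma\Gamma_\sigma(s)\theta^\sigma$. By induction, after $L$ steps from any initial state, a register can be nonzero only if its word consists of the most recent bits. Hence (\ref{eq:mem}) holds with $\theta_j$ the content of $\theta^{\sigma_j}$.\\

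({\em Realization of the clock}) Let $\theta$ contain $\xi$, a register for $\eta$, an accumulator for the next $\eta$, and a complex vector $g$ with as many entries as $\zeta_j$. One clock period will be a {\em frame} of bits
\begin{equation}\label{eq:frame}
000\ \ \beta_1\bar\beta_1\ \cdots\ \beta_r\bar\beta_r\ \ 000\ \ 111,\qquad\bar\beta=1-\beta.
\end{equation}
It has $\ell=2r+9$ bits and lasts $3(r+4)\Delta$. Take $r$ large, with $r+4$ a multiple of $2(m+1)$, and set $\Delta=1/(3r+12)$ and $L=2\ell$. Then a frame lasts one time unit, and the endpoints of its $m+1$ windows are reset instants.

The next bit is chosen from the past ones as follows. If the latest occurrence of $111$ is followed by $i<\ell-3$ bits, produce bit $i+1$ of (\ref{eq:frame}). Otherwise request a 1. A 1 is {\em requested} by using the form $\|g\|^2$, and a 0 by using $-\|g\|^2$. The fixed bits and the complements $\bar\beta_i$ are requested. Some of the $\beta_i$ are requested so as to spell the current mode, or as padding. The others are {\em tests}: they use the quadratic forms of the clocked controller, and the forms $|[g]_i|^2$ and $\mathrm{Im}\,[g]_i^2$. The number of these bits does not depend on $\Delta$, so $r$ can be chosen as stated.

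The angle $\varphi$ is the argument of the square of the first nonzero entry of $g$. The bits of a frame then determine both the update of $\xi$ and the mode to be spelled in the next frame. An invalid code is read as some fixed mode. Since $L=2\ell$, the following operations all have the form (\ref{eq:mem}).
\begin{itemize}
\item During a frame, $\xi$ and $\eta$ are held, and the output is the appropriate piece of (\ref{eq:hold}).
\item The moments $\zeta_{j-L}$ are translated to the time origin used for their window and added to the accumulator. The required translation is determined by $\sigma_{j+1}$.
\item At the end of a frame, $\xi$ is updated, and the accumulator is moved to $\eta$ and cleared. If a new round starts, $g$ is rotated by the angle $1/2$.
\item At every step, $g$ is multiplied by $e^{-2\alpha\Delta}$. If $\sigma_{j+1}$ consists only of zeros, $\zeta_{j-L}$ is added to $g$, and the rest of $\theta$ is set to zero.
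\end{itemize}
Coefficients left unspecified for irregular words are taken to be zero.

If $\sigma_{j+1}$ consists only of zeros, then a 1 was requested at step $j$ and not produced, so $g_j=0$. Thus, once $g_j\neq0$ for some $j>L$, nothing more is added to $g$. It remains nonzero and decays at rate at least $\alpha$, and every request is granted. Within $\ell$ steps the past bits end in $111$. From then on they form regular frames, because the first $\ell-3$ bits of (\ref{eq:frame}) begin and end with 0 and do not contain $111$.

Place the time origin at the start of a regular frame. The moments measured on $(k-4,k-3)$ are accumulated during $(k-2,k-1)$, tested during $(k-1,k)$, and used at time $k$. After four regular frames, the reset controller therefore reproduces the clocked controller exactly, from some state, mode and angle.\\

({\em Estimate for the reset system}) Return to the original time origin. Resets do not increase $\|\x\|$, and $E(s)\leq e^{\alpha(t-s)}E(t)$ for $s\leq t$. By Gronwall's inequality, a bound $\|\x_t\|\leq KE(t)$ extends over any further interval of bounded length, at the cost of a larger $K$. Let $j^\star\leq\infty$ be the first $j>L$ with $g_j\neq0$.

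For $L<j<j^\star$, every requested bit is 0, and no two consecutive bits are tests. Hence no $111$ is completed after step $L+1$, and $\sigma_j$ consists of zeros for $3L\leq j<j^\star$. For those $j$ we have $\theta_j=0$ and $\zeta_{j-L-1}=0$. Consequently, on every step with $t_j\geq t_{3L}+\bar h$ and $j\leq j^\star-L-2$, the plant receives no control and the moments of $y$ vanish. By (F3) and observability,
\[
\|x(t_{j+1})\|\leq K_3\int_{t_j}^{t_{j+1}}\|w(s)\|\,ds.
\]
During this phase, $z$ holds only integrals of $y$ over a bounded recent interval. So (\ref{eq:est}) holds up to $t_{j^\star}$, the initial and final portions of bounded length being covered by Gronwall's inequality. If $j^\star=\infty$, we are done.

Otherwise, within a bounded time after $t_{j^\star}$, the clocked controller is being reproduced and all inputs still in transit have the form (\ref{eq:hold}). Start (\ref{eq:disc}) at such a time, where $\|Z_0\|$ and $\|g\|$ are bounded by a constant times $E$. It bounds $\xi_k$, and then $x(t)$, by $K_4E(t)$. The rest of $z(t)$ is bounded in terms of $\xi_k$, $g$ and the integral of $\|y\|$ over a bounded recent interval. This proves (\ref{eq:est}) for all $t\geq0$. $\Box$

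\section{Application cases}
\label{sec:app}

The first case shows that the state dependence of the reset instants is essential. The other two extend the plant class and specialize the resetting law.

\subsection{Comparison with linear controllers}

Consider a finite-dimensional linear output feedback controller with bounded, piecewise continuous, $T$-periodic coefficients. Its state may also undergo linear jumps, repeated with period $T$ and finitely many per period. This includes LTI, periodic sampled-data and periodically reset controllers. The following is an instance of the roughness of exponential dichotomies (see \cite{coppel}).\\

{\bf Proposition 4.1}: Assume that $A$ has an eigenvalue with positive real part, that $w=0$, and that all delays equal $h$. For each controller of the above class, the zero solution is unstable for all sufficiently large $h$.\\

{\bf Proof}: Between jumps the loop is $\dot\x={\cal A}(t)\x+{\cal A}_d(t)\x(t-h)$. Without the delayed term it is block triangular, so its monodromy matrix has an eigenvalue outside the unit circle. Choose $\beta>0$ so that $e^{\beta T}$ is smaller than the spectral radius of that matrix and is not the modulus of any of its eigenvalues.

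Work on $(-\infty,0]$ with the norm $\sup e^{-\beta t}\|\x(t)\|$. The undelayed system has a nonzero solution $\x^0$ of finite norm. It also has a bounded Green operator ${\cal G}$, obtained by integrating the faster spectral part backward from 0 and the slower part forward from $-\infty$. The delayed term has operator norm $O(e^{-\beta h})$. For large $h$, the equation $\x=\x^0+{\cal G}{\cal A}_d\,\x(\cdot-h)$ therefore has a solution, which is nonzero. It solves the loop equations and tends to zero as $t\to-\infty$. Its translates by multiples of $T$ contradict stability. $\Box$\\

For such a plant, the base system of the loop in Proposition 3.1 is necessarily unstable for all large delays. Its delay-independent stability is created by the resets. No condition that implies stability of the base system, such as the matrix inequalities of \cite{BanDav}, can detect it.\\

{\bf Example 4.1:} Consider $\dot x=px+u(t-h)$, $y=x$, with $p>0$. No LTI controller has a delay margin above $2/p$ (\cite{MidMil}). In Proposition 3.1 one may take $\gamma=0$, the carrier exponents $4p$, $5p$, $6p$, and $\mu=3p$. If three consecutive late rounds have length $\tau$, stages 1, 2 and 3 multiply the measured state by
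\[
e^{4p\tau}\cdot e^{2p(\tau-h)}\cdot e^{-3p(\tau-h)}=e^{p(3\tau+h)}.
\]
This is exactly its growth over the three rounds and the delay, although $h$ is never stored. The dependence of $K$ on $\bar h$ cannot be avoided. With a zero input history, $x(h)=e^{ph}x(0)$, so every controller has $K(\bar h)\geq e^{(p+\alpha)\bar h}$.

\subsection{Nonlinear and time-varying plants}

Keep the controller of Proposition 3.1. In (\ref{eq:plant}), let the delays depend on time, and let $w(t)=\psi(t,\x_t)$ describe a model error.\\

{\bf Proposition 4.2}: For every $\bar h\geq0$ and $0<\alpha'<\alpha$ there are $\epsilon>0$ and $K'$ with the following property. If $\|\psi(t,\phi)\|\leq\epsilon\|\phi\|$, and the delays take values in $[0,\bar h]$ and have Lipschitz constant at most $\epsilon$, then every solution satisfies $\|\x_t\|\leq K'e^{-\alpha't}\|\x_0\|$.\\

{\bf Proof}: Assume $\epsilon\leq1$. Fix $s\geq0$ and $T>0$, and put $s'=s+\bar h$. By Gronwall's inequality, $\|\x_{s'}\|\leq K_0\|\x_s\|$ with $K_0$ independent of $T$. On $[s,s'+T]$, both $\|\x_t\|$ and the derivative of $u$ between resets are bounded by a constant times $\|\x_s\|$.

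On $[s',s'+T]$, freeze the delays at their values at $s'$, and include the terms
\[
B_l\big(u_l(t-h_l(t))-u_l(t-h_l(s'))\big)
\]
in the disturbance. The two arguments differ by at most $\epsilon T$. By time regularization, the times $t$ for which a reset lies between them form a set of measure $O(\epsilon)$. The total disturbance thus has integral at most $K_T\epsilon\|\x_s\|$, and (\ref{eq:est}) gives
\[
\|\x_{s'+T}\|\leq K\big(K_0e^{-\alpha T}+K_T\epsilon\big)\|\x_s\|.
\]
Choose $T$ large and then $\epsilon$ small, so that the factor is at most $e^{-\alpha'(T+\bar h)}$, and iterate. $\Box$\\

In particular, consider a continuously differentiable nonlinear plant with a stabilizable and detectable linearization at an equilibrium. Its remainder satisfies the bound on $\psi$ near that equilibrium. One reset controller therefore stabilizes it locally and exponentially for all constant input delays, with a region of attraction that depends on the delays.

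\subsection{Zero-crossing resetting law}

The delay-independent condition of \cite{BanDav} concerns loops with a single delay and a hyperplane as reset set. In the absence of disturbances, stability for all delays can be achieved with this reset set too.\\

{\bf Proposition 4.3}: Let the plant be minimal and single-input single-output, with no pole or zero at the origin, and let $w=0$. There is a controller (\ref{eq:ctrl})--(\ref{eq:law}) whose reset set is a hyperplane, such that for every $h\geq0$ all solutions satisfy $\|\x_t\|\leq K_he^{-\alpha_ht}\|\phi\|$ for some $K_h,\alpha_h>0$.\\

{\bf Proof}: We modify the proof of Proposition 3.1 so that all tests are linear equalities. Let $Q$ and $Q_\sigma$ be row vectors, and take the reset set $\{z:Q\chi_1=0\}$. The signal $Q\chi_1$ is again a sinusoid along flows, and after a reset it equals $Q\omega_j\sin\nu s$. So $t_1\leq3\Delta$, and (\ref{eq:mem}) holds with $b_j=1$ if and only if $Q_{\sigma_j}\theta_j\neq0$.

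Let $g$ be a real scalar. Request a 1 with the form $g$, and a 0 with the zero form. Pad the frame until $\Delta$ is so small that $(C,e^{A\Delta})$ is observable. By (F3), some linear function of $\zeta_j$ equals $Cx(t_j)$ on free motions. Use this function of $\zeta_{j-L}$ to load $g$. If the phase with $g=0$ lasts longer than a constant depending on $h$, then $n$ consecutive samples of a free motion vanish. The whole state then becomes zero and stays zero.

Replace the three carriers by the constant function 1, which is admissible by the assumption at the origin, and send $f_k=g+\pi_k$. Omit $a_k$, $c_k$ and $\varphi_k$. Halve $g$ at the start of each round, and hold it constant otherwise. Select the first window whose moment vector lies in its subspace, or any fixed window if there is none. End a round when the constant component of $\hat f_k$ equals $g$.

Within a bounded time after $g$ becomes nonzero, (\ref{eq:dec}) is valid. Constants are unchanged by translation, and different rounds have different values of $g$. From then on, each round is therefore ended by its own messages, and (\ref{eq:len})--(\ref{eq:kick}) apply. After a further time bounded in terms of $h$, we have $\tilde x=0$ and only the constant carrier is transmitted. Its amplitude is halved at least once every $h+5$ time units. Gronwall's inequality covers the initial interval. $\Box$

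\section{Conclusions}
\label{sec:con}

This work shows that the delay margin limitation of LTI feedback disappears entirely under reset control. For a known plant, stabilizability and detectability are necessary and sufficient for one finite-dimensional reset controller to achieve exponential stability, with finite disturbance gains, for all constant input delays. In contrast with previous designs for exponentially unstable plants that give exponential stability, no bound on the delays is required.

The result is one of existence. The order of the reset realization is very large, and the constant $K(\bar h)$ is obtained by compactness. The realization uses exact controller matrices and gives priority to resets on the boundary of the reset set, so the robustness proved here concerns the plant, the delays and the measured signal. For the zero-crossing law only the noise-free case is covered. It remains open whether that law also allows the estimate (\ref{eq:est}), and how small the controller order and $K(\bar h)$ can be.

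\end{document}
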